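\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\srt}[2]{\langle #1,#2\rangle^{+}}
\DeclareMathOperator{\Proj}{Proj}

\title{The quadratic assignment problem: comparing the linearizations of Adams--Johnson and Xia--Yuan by sorting\\[1ex]
\large and the exact condition on the signs of the coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two standard linearizations of the quadratic assignment problem are the large one of Adams and Johnson and the small one of Xia and Yuan. A theorem of Huber and Riedl states that the linear relaxation of the first projects into that of the second. Their proof constructs dual multipliers, and a later proof by Hof and Walter uses a disjunctive decomposition.

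We show that each of the two Xia--Yuan constraints is a single application of the rearrangement inequality, which we prove by one summation by parts. Neither duality nor any fact about polyhedra is needed. The argument also determines the real coefficients for which the theorem is true: it holds exactly when the Xia--Yuan model is a valid formulation, and in particular for all nonnegative coefficients.

\medskip
\noindent\textbf{Keywords} quadratic assignment problem $\cdot$ linearization $\cdot$ linear relaxation $\cdot$ rearrangement inequality
\end{abstract}

\section{The quadratic assignment problem}

The quadratic assignment problem (QAP) goes back to Koopmans and Beckmann \cite{KB57} and is surveyed in \cite{Loiola}. Let $n\geq 2$, let $X_n$ be the set of $n\times n$ permutation matrices, and let $LX_n$ be the set of nonnegative $n\times n$ matchings in the fractional sense, that is, of nonnegative matrices whose rows and columns all sum to $1$. Given real $n\times n$ matrices $P=(p_{ik})$ and $D=(d_{jl})$ and linear costs $c_{ij}$, the problem is
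\begin{equation*}
 \min_{x\in X_n}\ \sum_{i,j}\ \sum_{k\neq i,\,l\neq j}p_{ik}d_{jl}x_{ij}x_{kl}+\sum_{i,j}c_{ij}x_{ij}.
\end{equation*}

The main theorem of Huber and Riedl \cite[Thm.~1]{HR} compares the relaxations of two linearizations of this problem, and our aim is to give a short and elementary proof of it. The theorem is stated in \cite{HR} for arbitrary real $D$ and $P$. In that generality it is false, because negative coefficients can make the smaller linearization invalid (Example~\ref{ex:signs}). We prove it for every pair $D,P$ for which it is true, and for all other pairs after correcting one constant.

Sec.~\ref{sec:lin} recalls the linearizations and the known proofs. Sec.~\ref{sec:comp} contains the new proof and shows that the inclusion is strict.

\begin{remark}[Notation]
The indices $a,b,i,j,k,l$ range over $\{1,\dots,n\}$ unless restricted. The \emph{line sums} of a matrix are its row sums and its column sums. For $f\in\R^m$ we write $f_{[1]}\geq\dots\geq f_{[m]}$ for its sorted entries, and for $f,g\in\R^m$ we put
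\begin{equation*}
 \srt{f}{g}=\sum_{r=1}^m f_{[r]}\,g_{[r]}.
\end{equation*}
The rows of $P$ and $D$ without their diagonal entries are $p^a=(p_{ak})_{k\neq a}$ and $d^b=(d_{bl})_{l\neq b}$.
\end{remark}

\section{Linearizations of the QAP}
\label{sec:lin}

We use the formulations and their names as given in \cite{HR}. Both keep the linear part of the objective unchanged, so it plays no role in the comparison.

\subsection{The linearization of Adams and Johnson}

Adams and Johnson \cite{AJ} have a variable $y_{ijkl}$ for each product $x_{ij}x_{kl}$ with $i\neq k$ and $j\neq l$. The relaxation $LAJ(D,P)$ consists of all $(x,y)$ with $x\in LX_n$ and
\begin{align}
 \sum_{i\neq k}y_{ijkl}&=x_{kl} &&\forall j,k,l,\ j\neq l,\label{eq:aj1}\\
 \sum_{j\neq l}y_{ijkl}&=x_{kl} &&\forall i,k,l,\ i\neq k,\label{eq:aj2}\\
 y_{ijkl}=y_{klij}&\geq 0 &&\forall i,j,k,l,\ i\neq k,\ j\neq l.\label{eq:aj3}
\end{align}

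\subsection{The linearization of Xia and Yuan}

Xia and Yuan \cite{XY} need only $n^2$ new variables, whose intended values are
\begin{equation}
 z_{ab}=x_{ab}\sum_{k\neq a,\,l\neq b}p_{ak}d_{bl}x_{kl}.\label{eq:true}
\end{equation}
The quadratic part of the objective becomes $\sum_{a,b}z_{ab}$. With the constants
\begin{equation*}
 \ell_{ab}=\min_{w\in X_{n-1}}(p^a)^{\top}w\,d^b,\qquad
 u_{ab}=\max_{w\in X_{n-1}}(p^a)^{\top}w\,d^b,
\end{equation*}
the relaxation $LXY(D,P)$ consists of all $(x,z)$ with $x\in LX_n$ and
\begin{align}
 z_{ab}&\geq \ell_{ab}x_{ab} &&\forall a,b,\label{eq:xy1}\\
 z_{ab}&\geq \sum_{k\neq a,\,l\neq b}p_{ak}d_{bl}x_{kl}+u_{ab}(x_{ab}-1) &&\forall a,b.\label{eq:xy2}
\end{align}
We call this linearization \emph{valid} for $D,P$ if \eqref{eq:xy1} and \eqref{eq:xy2} hold whenever $x\in X_n$ and $z$ is given by \eqref{eq:true}.

\subsection{Further linearizations and earlier comparisons}

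The model of Xia and Yuan tightens that of Kaufman and Broeckx \cite{KB78}, and related small models appear in \cite{Zhang}. The model of Adams and Johnson is the first level of the reformulation-linearization technique (RLT) \cite{SA}. Links between RLT and small linearizations of general 0-1 quadratic programs were studied in \cite{AFG}.

Huber and Riedl \cite{HR} describe the projection of $LAJ(D,P)$ through its projection cone. They construct multipliers for \eqref{eq:xy1} and \eqref{eq:xy2} from two duality lemmas for assignment problems, and check them in ten cases.

The closest work, and the simplest earlier proof that we know, is due to Hof and Walter \cite[Thms.~7 and~8]{HW}. They fix $j$ and divide each block $(y_{ijkl})_{k,l}$ with $x_{ij}>0$ by $x_{ij}$. They check that this gives points of $LX_n$ satisfying \eqref{eq:true} in column $j$, and that the given point, restricted to $x$ and this column of $z$, is a convex combination of them. To conclude for the Xia--Yuan model, one needs in addition that \eqref{eq:xy1} and \eqref{eq:xy2} hold at these points, which are still fractional. This follows from the validity of the model together with Birkhoff's theorem. Their result covers a much larger class of formulations and general four-index costs, but assumes that the costs are nonnegative.

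The proof below uses a single block of $y$ and does not rescale it. It needs no convex combination, no Birkhoff theorem and no prior knowledge that the model is valid. Its two ingredients are classical. Splitting $x$ into one block of $y$ and the remainder is the usual step in showing that RLT implies the lift-and-project cuts of \cite{BCC}; see \cite[Prop.~2]{HW}. Hof and Walter point out that this connection makes the comparison plausible. The rearrangement inequality \cite[Ch.~X]{HLP} has been used to compute $\ell_{ab}$ since Gilmore \cite{Gilmore} and Lawler \cite{Lawler}. Our observation is that applying it to the two parts of $x$ gives the two constraints directly, together with the exact condition on the signs.

\section{A comparison of the two relaxations}
\label{sec:comp}

We first prove the rearrangement inequality in the form that we need, and then apply it once for each of \eqref{eq:xy1} and \eqref{eq:xy2}.

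\subsection{The rearrangement inequality for matrices}

The following lemma and its proof by summation by parts are well known; compare \cite{Mirsky}.

\begin{lemma}\label{lem:sort}
Let $f,g\in\R^m$, and let $M$ be a nonnegative $m\times m$ matrix with all line sums equal to $t$. Then $f^{\top}Mg\leq t\,\srt{f}{g}$.
\end{lemma}

\begin{proof}
Permuting rows and columns, we may assume that $f$ and $g$ are nonincreasing. Write $f=f_m\one_m+\sum_{r<m}(f_r-f_{r+1})\one_r$, where $\one_r$ is the indicator vector of $\{1,\dots,r\}$, and expand $g$ in the same way. The terms with $\one_m$ drop out of the following product, as $tI-M$ has line sums $0$:
\begin{equation*}
 f^{\top}(tI-M)g=\sum_{r,s<m}(f_r-f_{r+1})(g_s-g_{s+1})\Bigl(t\min\{r,s\}-\sum_{k\leq r,\,l\leq s}M_{kl}\Bigr).
\end{equation*}
The entries in the inner sum lie in $r$ rows and in $s$ columns, so they add up to at most $t\min\{r,s\}$. Hence every factor on the right is nonnegative.
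\end{proof}

Among the permutation matrices $M$, one that pairs the entries of $f$ and $g$ in sorted order gives equality. Therefore
\begin{equation}
 u_{ab}=\srt{p^a}{d^b},\qquad -\ell_{ab}=\srt{-p^a}{d^b}.\label{eq:const}
\end{equation}

\subsection{Comparison of $LAJ(D,P)$ and $LXY(D,P)$}

As in \cite{HR}, let $LAJ(D,P)^+$ be the set of all $(x,y,z)$ with $(x,y)\in LAJ(D,P)$ and
\begin{equation}
 z_{ab}=\sum_{k\neq a,\,l\neq b}p_{ak}d_{bl}y_{abkl}\qquad\forall a,b.\label{eq:link}
\end{equation}

\begin{theorem}\label{thm:main}
For $D,P\in\R^{n\times n}$ the following statements are equivalent.
\begin{enumerate}
 \item[(i)] $\Proj_{x,z}\bigl(LAJ(D,P)^+\bigr)\subseteq LXY(D,P)$.
 \item[(ii)] The linearization of Xia and Yuan is valid for $D,P$.
 \item[(iii)] $p^a_{[r]}\,d^b_{[r]}\geq 0$ for all $a,b$ and all $r\in\{1,\dots,n-1\}$.
\end{enumerate}
In particular, (i) holds for all nonnegative $D$ and $P$.
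\end{theorem}

The inclusion is the content of the next two propositions. In both, we fix $(x,y,z)\in LAJ(D,P)^+$ and a pair $a,b$, and we consider the block
\begin{equation*}
 Y=(y_{abkl})_{k\neq a,\,l\neq b}.
\end{equation*}

\begin{proposition}\label{prop:l}
Inequality \eqref{eq:xy1} holds.
\end{proposition}

\begin{proof}
By \eqref{eq:aj3} we have $Y_{kl}=y_{klab}\geq0$, so \eqref{eq:aj1} and \eqref{eq:aj2} say that all line sums of $Y$ are $x_{ab}$. Lemma~\ref{lem:sort} gives
\begin{equation*}
 -z_{ab}=(-p^a)^{\top}Yd^b\leq x_{ab}\,\srt{-p^a}{d^b}=-\ell_{ab}x_{ab}.\qedhere
\end{equation*}
\end{proof}

The second constraint is the same estimate for what remains of $x$ when $Y$ is removed. Let $\bar p,\bar d\in\R^n$ be $p^a$ and $d^b$ with the missing entries filled in as $\bar p_a=\bar d_b=0$.

\begin{proposition}\label{prop:u}
Inequality \eqref{eq:xy2} holds with $\bar u_{ab}=\srt{\bar p}{\bar d}$ in place of $u_{ab}$. Under condition (iii), $\bar u_{ab}=u_{ab}$.
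\end{proposition}

\begin{proof}
Extend $Y$ to an $n\times n$ matrix $\bar Y$ by putting $x_{ab}$ in position $(a,b)$ and zeros in the rest of row $a$ and column $b$. Its line sums are again $x_{ab}$, so those of $x-\bar Y$ are $1-x_{ab}$. Moreover $x-\bar Y\geq0$, since $y_{abkl}$ is one of the nonnegative terms that add up to $x_{kl}$ in \eqref{eq:aj1}. Lemma~\ref{lem:sort} gives
\begin{equation*}
 \sum_{k\neq a,\,l\neq b}p_{ak}d_{bl}x_{kl}-z_{ab}=\bar p^{\top}(x-\bar Y)\,\bar d\leq(1-x_{ab})\,\bar u_{ab}.
\end{equation*}
Under (iii), the two new zeros can be sorted into the same position, namely directly after the last $r$ for which $p^a_{[r]}$ or $d^b_{[r]}$ is positive (or first, if there is no such $r$). Hence $\bar u_{ab}=u_{ab}+0\cdot0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Props.~\ref{prop:l} and \ref{prop:u} show that (iii) implies (i). The remaining two implications show that the condition cannot be weakened.

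For $x\in X_n$, the products $y_{ijkl}=x_{ij}x_{kl}$ satisfy \eqref{eq:aj1}--\eqref{eq:aj3} and turn \eqref{eq:link} into \eqref{eq:true}. Thus (i) implies (ii).

Assume (ii) and fix $a,b,r$. Take an assignment that sends $a$ to $b$ and pairs the entries of $p^a$ and $d^b$ in sorted order. Exchange the images of $a$ and of the element in position $r$ of that order. The resulting $x\in X_n$ has $x_{ab}=0$, so \eqref{eq:true} gives $z_{ab}=0$. By \eqref{eq:const}, inequality \eqref{eq:xy2} now reads
\begin{equation*}
 0\geq\bigl(u_{ab}-p^a_{[r]}d^b_{[r]}\bigr)-u_{ab},
\end{equation*}
which is (iii).
\end{proof}

\begin{example}[The inclusion can fail for real coefficients]\label{ex:signs}
Let all entries of $D$ be $1$ and let $P=-D$. Then $u_{ab}=-(n-1)$. Every $x\in X_n$ with $x_{ab}=0$ gives a point of the projection with $z_{ab}=0$, whereas \eqref{eq:xy2} demands $z_{ab}\geq-(n-2)+(n-1)=1$.
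\end{example}

\begin{remark}[Arbitrary signs]
Props.~\ref{prop:l} and \ref{prop:u} prove the inclusion for \emph{all} real $D,P$ if $u_{ab}$ is replaced by $\bar u_{ab}$ in the definition of $LXY(D,P)$. This replacement changes nothing when the original model is valid. The need for a sign condition does not show in \cite{HR}, where the case distinction in the proof of Prop.~2 omits the variables $y_{alkb}$ with $k\neq a$ and $l\neq b$.
\end{remark}

Huber and Riedl also state that the inclusion is strict, under a hypothesis on the minimizers that define the $\ell_{ab}$ \cite[Thm.~2]{HR}. That hypothesis can be dropped.

\begin{theorem}\label{thm:strict}
Whenever the inclusion in Thm.~\ref{thm:main} holds, it is strict.
\end{theorem}

\begin{proof}
The projection is nonempty, and it is bounded because $0\leq y_{ijkl}\leq x_{kl}\leq1$. On the other hand, a point of $LXY(D,P)$ stays feasible when any $z_{ab}$ is increased.
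\end{proof}

This argument says nothing about optimal values, but these can differ as well.

\begin{example}[Different lower bounds]
Let $n=3$, let the linear costs be zero, and take
\begin{equation*}
 P=\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad
 D=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix}.
\end{equation*}
All $\ell_{ab}$ vanish, $u_{1b}=u_{2b}=1$ and $u_{3b}=0$. If all entries of $x$ are $1/3$, the right-hand side of \eqref{eq:xy2} is $-1/3$ or $0$. So $z=0$ is feasible, and the minimum over $LXY(D,P)$ is $0$. Since $d_{jl}+d_{lj}=1$ for $j\neq l$, every point of $LAJ(D,P)^+$ satisfies, by \eqref{eq:aj3} and \eqref{eq:aj2},
\begin{equation*}
 \sum_{a,b}z_{ab}=\sum_{l}\sum_{j\neq l}(d_{jl}+d_{lj})\,y_{1j2l}=\sum_l x_{2l}=1.
\end{equation*}
\end{example}

\section{Outlook}

The two constraints of Xia and Yuan are the rearrangement inequality for a block of $y$ and for its complement in $x$. This proves the theorem of Huber and Riedl for all coefficients for which the smaller model is valid, and these coefficients can be recognized by sorting the rows of $D$ and $P$.

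The proof uses only the line sums of each block and the bounds $0\leq y_{abkl}\leq x_{kl}$. Once these are known, the equations $y_{ijkl}=y_{klij}$ that tie different blocks together are not used again. It would be interesting to know whether sorting also yields useful inequalities that involve several $z_{ab}$ and retain part of this coupling.

\end{document}
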